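# On the optimality of window based spectral AMG

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Window based spectral AMG builds its coarse space from a few matrix rows at a time, and on a grid it keeps at least as many vectors as a window has boundary nodes. We ask whether any method that reads only nearby rows can do with fewer. Suppose that a given bound on the weak approximation constant for Jacobi smoothing must hold for all symmetric positive definite matrices with a given sparsity graph. For disjoint windows with connected complements, each read on its own, we find the exact minimal number of coarse vectors for every input matrix. The diagonally scaled window method is within a factor of two of this minimum. For nearest-neighbor matrices with nonzero couplings on periodic grids of dimension $d\ge2$, it stays within that factor of methods that read arbitrarily large non-wrapping boxes of rows.

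A known lower bound $\tau$ on the spectrum makes distant rows useful. Consider methods that read to distance $\rho$ and keep a fixed number $k$ of vectors per window of side $m$. On diagonal perturbations of size $\rho^{-2}$ of the periodic Poisson matrix, their best worst-case constant is of order $m^2+\tau^{-1}(m/\rho)^{2p}$. Here $p$ is the least degree up to which there are more than $k$ independent harmonic polynomials, $p<m\le\rho$ and $2\tau\le\rho^{-2}$.

KEY WORDS: two-grid methods, algebraic multigrid, element-free coarsening, sharp estimates, lower bounds

## 1. Introduction

Falgout, Vassilevski and Zikatanov [8] applied their sharp two-grid identity to an algebraic multigrid (AMG) method that needs neither element matrices nor near-null vectors. It groups the rows of a symmetric positive definite (s.p.d.) matrix into *windows*, forms a Schur complement from each group, and interpolates from its lowest eigenvectors. The price is a large coarse space. For the five-point Laplacian, the Schur complement of an $m\times m$ window has a null space of dimension about $4m$, whereas the local matrix of the element based method [7] has one null vector. The aim of this paper is to determine how much of this price is unavoidable.

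We call a rule for constructing the interpolation matrix a *setup*. It is *local* if its result on each window depends only on a prescribed set of rows, the *view* of that window. We put no limit on the computation done with these rows, but require a convergence bound for a whole class of matrices.

The first main result is Theorem 4.1. It concerns disjoint windows that have connected complements and are their own views, and the class of all s.p.d. matrices with a given graph. It gives an identity for the worst-case constant, and a setup whose coarse space is smallest for every input simultaneously. This setup is the method of [8] with one weight matrix changed. By Theorem 4.2, the method of [8] itself, diagonally scaled, needs at most twice as many vectors. For nearest-neighbor grid matrices with nonzero couplings, Theorem 4.3 extends this comparison to setups with arbitrarily large box-shaped views.

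Larger views do help if a lower bound on the spectrum is known. Theorem 5.1 gives a setup that is then optimal on every input, up to a factor of two in size and an overlap factor in the constant. The second main result, Theorem 6.1, treats small diagonal perturbations of the Poisson matrix. It gives matching upper and lower bounds for the exchange between the radius of the view and a fixed number of coarse vectors per window.

The optimal coarse spaces of [5, 13] are defined from the entire matrix. Constructions from nearby rows are found in [10] and, with convergence bounds, in [1, 9]; the latter two compress locally harmonic vectors in the manner of Babuška and Lipton [3]. In particular, our local energy (2.3) with $\tau=0$ and its summation property are due to Al Daas, Jolivet, Nataf and Tournier [1]. This energy is a matrix form of Krein's smallest nonnegative extension [11]. The convergence results just mentioned give sufficient conditions. We show that the energy is attained in the limit by *sparse* completions, and this yields necessary ones.

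The closest lower bound known to us is that of Ye [14], who proves an order-one worst-case discretization error for multiscale finite element constructions with fixed support, local dimension and visibility. Like ours, that argument compares inputs which agree on a patch. We are not aware of earlier results giving the minimal coarse dimension for each input, or the exponent in Theorem 6.1.

Section 2 fixes the notation and Section 3 contains the completion lemma. The sharp results are derived in Section 4. Section 5 deals with a known spectral bound, and Section 6 with the Poisson matrix.

## 2. Preliminaries

Fix a graph $G$ on the nodes $\{1,\dots,n\}$. For $\tau\ge0$, let $\mathcal A_\tau$ be the set of symmetric matrices $A$ such that $A-\tau I$ is s.p.d. and $A_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. We write $D=\operatorname{diag}(A)$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. Subscripts denote restrictions to sets of nodes.

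For a set $W$, let $\overline W$ consist of $W$ and its neighbors. We call $W$ *admissible* if its complement is nonempty and induces a connected subgraph of $G$.

### 2.1. The two-grid constant

Let $P$ be an interpolation matrix whose range is a proper subspace. Let $M$ be a smoother with $M+M^T-A$ s.p.d., and put $\widetilde M=M^T(M+M^T-A)^{-1}M$. By [8, Theorem 4.3], the two-grid convergence factor is $1-1/K_{TG}$, where

$$K_{TG}=\sup_{v\ne0}\ \min_{y\in\operatorname{Range}(P)}\frac{\|v-y\|_{\widetilde M}^2}{v^TAv}.$$

We work with the weak approximation constant

$$K(A,P)=\sup_{v\ne0}\ \min_{y\in\operatorname{Range}(P)}\frac{\|v-y\|_D^2}{v^TAv}.\tag{2.1}$$

If the rows of $A$ have at most $\ell$ nonzero entries, then $A\preceq\ell D$. The Jacobi smoother $M=\ell D$ therefore satisfies $M/2\preceq\widetilde M\preceq M$, and

$$\tfrac{\ell}{2}K(A,P)\le K_{TG}\le\ell K(A,P).$$

### 2.2. Local setups

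Throughout, the nodes are partitioned into disjoint windows $w$, and each window is assigned a view containing it. Given $P$, define

$$V_w=\{y_w:\ y\in\operatorname{Range}(P)\},\qquad k_w=\dim V_w,\qquad \operatorname{dist}_w(v)=\min_{y\in V_w}\|v_w-y\|_{D_w}.$$

**Definition 2.1.** *A setup $A\mapsto P(A)$ is* local *if each $V_w$ depends only on the rows of $A$ in the view of $w$. It* guarantees $K_0$ *on a class of matrices if $K(A,P(A))\le K_0$ for all $A$ in the class.*

The columns of $P$ may overlap several windows. If each of its $n_c$ columns meets at most $\sigma$ windows, then $\sum_wk_w\le\sigma n_c$, so lower bounds for the $k_w$ give lower bounds for $n_c$. We always have

$$\min_{y\in\operatorname{Range}(P)}\|v-y\|_D^2\ \ge\ \sum_w\operatorname{dist}_w(v)^2.\tag{2.2}$$

Equality holds if $P$ is *block diagonal*, with one block for each window whose columns form a basis of $V_w$. In that case $n_c=\sum_wk_w$.

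A setup that spans $V_w$ by test vectors, obtained from fixed initial vectors by $j$ Jacobi sweeps with fixed damping, is local with views of radius $j$. Setups that use global inner products or global cycles, such as the full adaptive method of [6], need not be local.

### 2.3. Local energies

For $A\in\mathcal A_\tau$ and a set of nodes $W$, put $B=A-\tau I$ and

$$e_W^\tau(v)=(Bv)_W^T\,B_{WW}^{-1}\,(Bv)_W+\tau\|v_{\overline W}\|^2.\tag{2.3}$$

This form involves only the rows in $W$ and the entries of $v$ in $\overline W$. Its first term is the squared $B$-norm of the $B$-orthogonal projection of $v$ onto the vectors supported in $W$.

Sets with disjoint closures give mutually $B$-orthogonal subspaces. Suppose that a family of sets $W$ can be colored with $q$ colors so that closures of the same color are disjoint. Bessel's inequality, applied to each color, gives

$$\sum_We_W^\tau(v)\le q\,v^TAv.\tag{2.4}$$

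## 3. A completion lemma

A local setup must succeed for every matrix that is consistent with the rows it has read. The next lemma shows that $e_W^\tau$ is all the energy it can rely on, even though it knows that the unread rows are sparse.

**Lemma 3.1.** *Let $W$ be admissible, $A\in\mathcal A_\tau$, $v\in\mathbb R^n$ and $\varepsilon>0$. There are a matrix $A'\in\mathcal A_\tau$ with the same rows as $A$ in $W$, and a vector $v'$ with $v'_W=v_W$, such that*

$$v'^TA'v'\le e_W^\tau(v)+\varepsilon.$$

*Proof.* Let $X$ be the complement of $W$ and $B=A-\tau I$. Choose $v'$ equal to $v$ on $W$, close to $v$ on $\overline W\setminus W$, and close to zero elsewhere. We can do this so that $y=v'_X$ has no zero entry and

$$(Bv')_W^TB_{WW}^{-1}(Bv')_W+\tau\|v'\|^2\le e_W^\tau(v)+\varepsilon/2.$$

Let $H=B_{XW}B_{WW}^{-1}B_{WX}$, and let $Z$ be the diagonal matrix with $Zy=Hy$. Define a symmetric matrix $L_y$ on $X$ by

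$$u^TL_yu=\sum_{\{i,j\}}\Big(\frac{u_i}{y_i}-\frac{u_j}{y_j}\Big)^2,$$

where the sum is over the edges of $G$ inside $X$. Since $X$ is connected, the null space of $L_y$ is spanned by $y$. The symmetric matrix $Z-H$ also annihilates $y$. Hence $Z-H+\mu L_y\succeq0$ for $\mu$ large enough. For $\delta>0$, set

$$B'=\begin{bmatrix}B_{WW}&B_{WX}\\ B_{XW}&Z+\mu L_y+\delta I\end{bmatrix},\qquad A'=B'+\tau I.$$

The matrix $B'$ respects the graph $G$, and its Schur complement $Z-H+\mu L_y+\delta I$ is s.p.d. Thus $A'\in\mathcal A_\tau$. Block elimination gives

$$v'^TB'v'=(Bv')_W^TB_{WW}^{-1}(Bv')_W+\delta\|y\|^2,$$

and it remains to take $\delta\|y\|^2\le\varepsilon/2$. □

**Corollary 3.1.** *Suppose that a local setup guarantees $K_0$ on $\mathcal A_\tau$. Let $g$ be a collection of windows whose views lie in an admissible set $W$. Then, for every $A\in\mathcal A_\tau$ and every $v$,*

$$\sum_{w\in g}\operatorname{dist}_w(v)^2\le K_0\,e_W^\tau(v).\tag{3.1}$$

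*Proof.* Take $A'$ and $v'$ from Lemma 3.1. For $w\in g$, the matrices $A$ and $A'$ give the same $V_w$ and $D_w$, and $v'_w=v_w$. By (2.2), the left side of (3.1) is at most $K_0v'^TA'v'$. Let $\varepsilon\to0$. □

## 4. Sharp results for window based setups

In this section $\tau=0$. As in [8], write the rows of a window as $[A_{ww},\ A_{w\chi}]$, where $\chi$ denotes the nodes outside $w$. Let $b_w=\operatorname{rank}A_{w\chi}$. We use two Schur complements, which differ only in their weights:

$$x^TS_wx=\min_y\|A_{ww}x+A_{w\chi}y\|^2_{D_w^{-1}},\qquad x^T\widehat S_wx=\min_y\|A_{ww}x+A_{w\chi}y\|^2_{A_{ww}^{-1}}.\tag{4.1}$$

The first is the diagonally scaled form of [8, (6.5)] for disjoint windows. The second is the minimum of $e_w^0(v)$ over all $v$ with $v_w=x$. In terms of the pseudoinverse,

$$\widehat S_w=A_{ww}-A_{w\chi}\big(A_{\chi w}A_{ww}^{-1}A_{w\chi}\big)^+A_{\chi w}.$$

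For a symmetric matrix $X$ on $w$, let $\nu(X,t)$ be the number of eigenvalues of $Xx=\lambda D_wx$ strictly below $t$.

**Lemma 4.1.** *Let $U_w=\operatorname{Null}(A_{\chi w})$. The null space of $\widehat S_w$ is $(A_{ww}U_w)^\perp$ and has dimension $b_w$. Moreover, $\widehat S_w\preceq A_{ww}$ and*

$$\sum_wv_w^T\widehat S_wv_w\le v^TAv.\tag{4.2}$$

*Proof.* Taking $y=0$ in (4.1) gives $\widehat S_w\preceq A_{ww}$. Since $U_w=\operatorname{Range}(A_{w\chi})^\perp$, the dual formula for the distance to a subspace gives

$$x^T\widehat S_wx=\max_{0\ne u\in U_w}\frac{(u^TA_{ww}x)^2}{u^TA_{ww}u},\tag{4.3}$$

with value zero if $U_w=\{0\}$. This identifies the null space.

Extend $u\in U_w$ by zero. Then $Au$ is also supported in $w$, so $u^TAv=u^TA_{ww}v_w$ for every $v$. It follows that the spaces $U_w$ are mutually $A$-orthogonal. By (4.3), $v_w^T\widehat S_wv_w$ is the squared $A$-norm of the $A$-orthogonal projection of $v$ onto $U_w$. Bessel's inequality gives (4.2). □

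Unlike (2.4), inequality (4.2) has no overlap factor. This makes the following result exact.

**Theorem 4.1.** *Assume that every window is admissible and is its own view. Every block diagonal local setup satisfies*

$$\sup_{A\in\mathcal A_0}K(A,P(A))=\sup_{A\in\mathcal A_0}\ \max_w\ \sup_{x}\ \min_{y\in V_w}\frac{\|x-y\|_{D_w}^2}{x^T\widehat S_wx},\tag{4.4}$$

*where $0/0=0$ and $c/0=\infty$ for $c>0$. Every local setup, block diagonal or not, that guarantees $K_0$ on $\mathcal A_0$ has*

$$k_w\ge\nu(\widehat S_w,1/K_0)\quad\text{for every }A\in\mathcal A_0\text{ and every }w.\tag{4.5}$$

*The block diagonal setup that keeps the eigenvectors of $\widehat S_wx=\lambda D_wx$ with $\lambda<1/K_0$ guarantees $K_0$ and attains equality in (4.5).*

*Proof.* The inequality "$\le$" in (4.4) follows from (4.2) and equality in (2.2).

Conversely, suppose that a local setup guarantees $K_0$. Apply Corollary 3.1 with $W=w$ and minimize over the entries of $v$ outside $w$. This gives

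$$\min_{y\in V_w}\|x-y\|_{D_w}^2\le K_0\,x^T\widehat S_wx\quad\text{for all }x,\tag{4.6}$$

which proves "$\ge$".

If (4.5) failed, some nonzero combination $x$ of the eigenvectors with $\lambda<1/K_0$ would be $D_w$-orthogonal to $V_w$, contradicting (4.6). Finally, if $V_w$ is the span of these eigenvectors, an eigenvector expansion gives (4.6), and (4.4) gives the guarantee. □

By (4.3), the nonzero eigenvalues in Theorem 4.1 are those of the quotient $\|Au\|_{D^{-1}}^2/u^TAu$ on $U_w$. For the Laplacian this is a discrete buckling problem; see [2] for its relation to Krein's extension.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let a block diagonal local setup have a finite guarantee on $\mathcal A_0$. Then for every $A\in\mathcal A_0$ there is a block diagonal $S$ such that $[S,\ P]$ is square and invertible and $S^TAP=0$.*

*Proof.* By (4.6), $V_w$ contains $(A_{ww}U_w)^\perp$, so $A_{ww}^{-1}V_w^\perp\subset U_w$. Take a basis of $A_{ww}^{-1}V_w^\perp$ as the block of $S$ on $w$. For each of its columns $s$, the vector $As$ is supported in $w$ and orthogonal to $V_w$. Hence $S^TAP=0$, and $S$ has $n-n_c$ independent columns. □

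In the language of two-level hierarchical basis methods, the strengthened Cauchy–Schwarz constant of this splitting is $\gamma=0$. Every such setup thus defines a step of exact block elimination.

### 4.1. Analysis of the window method

By the *window method* we now mean the block diagonal setup that keeps the eigenvectors of $S_wx=\lambda D_wx$ with $\lambda<1/K_0^2$.

**Theorem 4.2.** *The window method guarantees $K_0$ on $\mathcal A_0$, and the number of vectors it keeps satisfies*

$$\nu(S_w,1/K_0^2)\le b_w+\nu(A_{ww},1/K_0)\le2\,\nu(\widehat S_w,1/K_0).\tag{4.7}$$

*Proof.* All quantities involved are invariant under symmetric diagonal scaling, so assume $D=I$. Let $\pi$ be the orthogonal projection onto $\operatorname{Range}(P)$. Then

$$v^T(I-\pi)v\le K_0^2\sum_wv_w^TS_wv_w\le K_0^2\|Av\|^2.$$

Thus $I-\pi\preceq K_0^2A^2$. The matrix square root is monotone (Löwner's theorem) and leaves the projection $I-\pi$ unchanged. Hence $I-\pi\preceq K_0A$, which is the guarantee.

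Next, $S_w=A_{ww}\pi_UA_{ww}$, where $\pi_U$ is the orthogonal projection onto $U_w$. So $S_w$ differs from $A_{ww}^2$ by a matrix of rank $b_w$, and interlacing gives the first inequality in (4.7). By Lemma 4.1, each of $b_w$ and $\nu(A_{ww},1/K_0)$ is at most $\nu(\widehat S_w,1/K_0)$. □

**Remark 4.1.** The proof of [8, Lemma 6.2] shows, in the notation used there, that $\|A\|^2(I-\pi)\preceq(\delta/\eta)A^2$. The same standard square root step therefore replaces $\delta/\eta$ by $\sqrt{\delta/\eta}$ in [8, Theorem 6.1], for overlapping windows as well.

### 4.2. Larger views on a grid

Let $G$ be the nearest-neighbor graph of the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $d\ge2$. Let the windows be cubes of $m^d$ nodes, with $m\ge2$.

**Theorem 4.3.** *Assume that each view lies in a box with sides at most $N-2$, and that a local setup guarantees $K_0$ on $\mathcal A_0$. If $A\in\mathcal A_0$ has a nonzero entry on every edge of $G$, then for every window*

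$$k_w\ge m^d-(m-2)^d,$$

*and the window method, which has the same guarantee, keeps at most $2k_w$ vectors.*

*Proof.* Call a vector on a box a *solution* if $(Av)_i=0$ at all interior nodes $i$ of the box. The solutions on $w$ form a space of dimension at least $m^d-(m-2)^d$.

A solution remains a solution when a layer with suitable values is attached to one face of its box. Indeed, each newly interior node has exactly one neighbor in the new layer, these neighbors are distinct, and the couplings are nonzero. Let $W$ be a box with sides at most $N-2$ that contains the view of $w$. Repeating the step extends any solution on $w$ to a vector $v$ with $(Av)_W=0$.

Since $d\ge2$, the box $W$ is admissible. As $e_W^0(v)=0$, Corollary 3.1 gives $v_w\in V_w$. This proves the first assertion. It also gives $k_w\ge b_w$, because $A_{w\chi}$ has nonzero rows only at boundary nodes of $w$.

Testing (2.1) with vectors supported in $w$ and $D_w$-orthogonal to $V_w$ gives $k_w\ge\nu(A_{ww},1/K_0)$. The second assertion now follows from (4.7). □

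For $d=2$, the coarsening factor of a block diagonal setup of this kind is at most $m^2/(4m-4)$. To leading order this is the factor $m/4$ obtained in the example of [8].

## 5. Setups with a known lower bound on the spectrum

The completions behind Theorem 4.3 are nearly singular. If the matrix is known to lie in $\mathcal A_\tau$ with $\tau>0$, a larger view can reduce the coarse space. Condition (3.1) still describes, up to constants, what can be achieved.

Divide the windows into groups $g$, and let the windows of a group share a view $W_g$. For each group, solve the following semidefinite program for symmetric matrices $X_w$, $w\in g$:

$$\begin{gathered}\sum_{w\in g}\operatorname{tr}X_w\ \to\ \min,\qquad\text{subject to}\quad0\preceq X_w\preceq I,\\ \sum_{w\in g}v_w^TD_w^{1/2}(I-X_w)D_w^{1/2}v_w\le K_0\,e_{W_g}^\tau(v)\quad\text{for all }v.\end{gathered}\tag{5.1}$$

The feasible set is compact and convex and contains $X_w=I$. Take the minimizer of least Frobenius norm. Let $D_w^{1/2}V_w$ be spanned by the eigenvectors of $X_w$ with eigenvalues at least $1/2$, and let $P$ be block diagonal.

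**Theorem 5.1.** *Assume that the sets $W_g$ are admissible and can be colored with $q$ colors as in (2.4). The setup just described is local and guarantees $2qK_0$ on $\mathcal A_\tau$. For every $A\in\mathcal A_\tau$ and every group, its count $\sum_{w\in g}k_w$ is at most twice that of any local setup with these views that guarantees $K_0$ on $\mathcal A_\tau$.*

*Proof.* The data of (5.1) come from the rows in $W_g$. Let $\pi_w$ be the orthogonal projection onto $D_w^{1/2}V_w$. By construction,

$$I-\pi_w\preceq2(I-X_w),\qquad k_w\le2\operatorname{tr}X_w.$$

The first inequality, together with (5.1) and (2.4), gives the guarantee. By Corollary 3.1, the corresponding projections of any competing setup are feasible in (5.1). Their traces are the dimensions of its local spaces, so the second inequality gives the comparison. □

On the grid of Section 4.2, suppose that a competitor reads the rows within distance $\rho$ of each window, where $m\mid\rho$ and $4\rho\mid N$. We may take the groups to be cubes of side $\rho$ and the $W_g$ to be the concentric cubes of side $3\rho$. Then $q=4^d$, independently of $m$, $\rho$, $\tau$ and $N$.

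## 6. The perturbed Poisson matrix

The completions in Lemma 3.1 may have very large entries of either sign. We now show that an obstruction remains for matrices that hardly differ from the Poisson matrix, and we determine its size.

Keep the grid and the windows of Section 4.2. The view of a window consists of all nodes within distance $\rho$ of it in the maximum norm. We assume $m\mid\rho$ and $7\rho\mid N$. Let $(Lv)(x)=\sum_{x'\sim x}(v(x)-v(x'))$. For $0<\tau\le\rho^{-2}/2$, consider the class

$$\mathcal C=\big\{A=L+\operatorname{diag}(a):\ \max_x|a(x)|\le\rho^{-2},\ \ \lambda_{\min}(A)\ge\tau\big\}.$$

These are M-matrices with $I\preceq D\preceq(2d+1)I$. We may therefore measure $\operatorname{dist}_w$ in the Euclidean norm, and do so in this section.

Let $\mathcal P_p$ be the polynomials in $d$ variables of total degree at most $p$, and let $H_p$ be the subspace annihilated by $L$ on $\mathbb Z^d$. The leading part of $L$ is the negative Laplacian, so $L$ maps $\mathcal P_p$ onto $\mathcal P_{p-2}$. Hence

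$$h_p=\dim H_p=\binom{p+d}{d}-\binom{p+d-2}{d}.$$

This equals $2p+1$ for $d=2$ and $(p+1)^2$ for $d=3$.

**Theorem 6.1.** *Let $1\le p<m$ and $h_{p-1}\le k<h_p$. Let $K_*$ be the infimum of $\sup_{A\in\mathcal C}K(A,P(A))$ over all local setups that have $k_w\le k$ for all windows and all $A\in\mathcal C$. Then*

$$c\left(m^2+\frac1\tau\Big(\frac m\rho\Big)^{2p}\right)\le K_*\le C\left(m^2+\frac1\tau\Big(\frac m\rho\Big)^{2p}\right),\tag{6.1}$$

*where $c,C>0$ depend only on $d$ and $p$.*

In this range of parameters, a guarantee of order $m^2$ is possible exactly when $\rho$ is at least of order $m(\tau m^2)^{-1/(2p)}$. For fixed $m$ in two dimensions, one or two vectors per window require a radius of order $\tau^{-1/2}$. Three or four require $\tau^{-1/4}$, and five or six require $\tau^{-1/6}$.

Both halves of the proof use the classical ground state identity. For $A=L+\operatorname{diag}(a)$ and the entrywise product $\varphi y$ of any two vectors,

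$$(\varphi y)^TA(\varphi y)=\sum_{\{x,x'\}}\varphi(x)\varphi(x')\big(y(x)-y(x')\big)^2+\sum_xy(x)^2\varphi(x)(A\varphi)(x),\tag{6.2}$$

where the first sum is over the edges. It follows by substituting $2y(x)y(x')=y(x)^2+y(x')^2-(y(x)-y(x'))^2$ in the left side.

### The lower bound

In the next two lemmas, the constants depend on $d$ only.

**Lemma 6.1.** *Let $1\le p<m\le s$, and let $w$ be a cube of $m^d$ lattice points in $[0,s]^d$. Every $f\in\mathcal P_p$ satisfies*

$$\max_{[0,s]^d}|f|\le\Big(\frac{Cs}{m}\Big)^pm^{-d/2}\|f_w\|.$$

*Proof.* Let $t=\lfloor m/(p+1)\rfloor\ge m/(4p)$. The cube $w$ contains $t^d$ disjoint subgrids $b+t\{0,\dots,p\}^d$. On one of them,

$$|f|\le F:=(4p)^{d/2}m^{-d/2}\|f_w\|.$$

Newton's formula on that subgrid reads

$$f(x)=\sum_{|\alpha|\le p}\Delta_t^\alpha f(b)\binom{(x-b)/t}{\alpha},$$

where $\Delta_t^\alpha$ denotes forward differences with step $t$. We have $|\Delta_t^\alpha f(b)|\le2^{|\alpha|}F$. For $x\in[0,s]^d$, the binomial coefficient is at most $(5ps/m)^{|\alpha|}/\alpha!$ in absolute value. Consequently

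$$|f(x)|\le F\sum_{j\le p}\frac{(10dps/m)^j}{j!}\le F\Big(\frac{10de\,s}{m}\Big)^p.$$

Since $(4p)^{d/2}\le2^{dp}$, the lemma follows. □

**Lemma 6.2.** *Let $1\le p<m$. There is a finite list $\mathcal F$ of matrices in $\mathcal C$ such that every local setup satisfies*

$$\frac1{|\mathcal F|}\sum_{A\in\mathcal F}K(A,P(A))\ge\frac{h_p-\bar k}{\tau}\Big(\frac m{C\rho}\Big)^{2p}.\tag{6.3}$$

*Here $\bar k$ is the mean of $k_w$ over all windows for the input $A_0=L+\tau I$.*

*Proof.* Tile the grid with cells of side $7\rho$, aligned with the windows, and use coordinates $\{0,\dots,7\rho-1\}^d$ in each cell. Call a window *central* if it lies in $\{3\rho,\dots,4\rho-1\}^d$.

Let $f_1,\dots,f_{h_p}$ be a basis of $H_p$ that is orthonormal for the mean over the nodes of a cell. Fix a smooth function $\theta$ that equals one on $[1,6]^d$ and has compact support in $(0,7)^d$. Let $F_j$ be the periodic extension of $\theta(x/\rho)f_j(x)$.

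Lemma 6.1, applied to the whole cell, gives $|f_j|\le C^p$ on $[0,7\rho]^d$. Markov's inequality bounds the first and second derivatives of $f_j$ there by $C^p\rho^{-1}$ and $C^p\rho^{-2}$. Thus there is $\delta=C^{-p}$ with

$$|\delta F_j|\le\tfrac12,\qquad|\delta LF_j|\le\tfrac14\rho^{-2}.$$

For $\varphi=1\pm\delta F_j$, define

$$A_\varphi=L+\tau I-\operatorname{diag}(L\varphi/\varphi).$$

Then $A_\varphi\varphi=\tau\varphi$ and $\varphi>0$, so (6.2) shows that $A_\varphi\succeq\tau I$. The diagonal perturbation is at most $\tau+\rho^{-2}/2\le\rho^{-2}$ in absolute value. Hence $A_\varphi\in\mathcal C$.

On the view of a central window we have $L\varphi=0$, so the rows of $A_\varphi$ there are those of $A_0$. The setup must choose the same $V_w$ as for $A_0$. Testing (2.1) with $\varphi\le3/2$ gives

$$K(A_\varphi,P(A_\varphi))\ge\frac4{9\tau N^d}\sum_{w\ \mathrm{central}}\operatorname{dist}_w(\varphi)^2.\tag{6.4}$$

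Fix a central window. By the parallelogram law, the mean of $\operatorname{dist}_w(\varphi)^2$ over the two signs is at least $\delta^2\operatorname{dist}_w(f_j)^2$. The sum $\sum_j\operatorname{dist}_w(f_j)^2$ does not depend on the orthonormal basis. To estimate it, choose a basis in which at least $h_p-k_w$ members have restrictions orthogonal to $V_w$. Each member has maximum modulus at least one on the cell, so Lemma 6.1 gives

$$\sum_j\operatorname{dist}_w(f_j)^2\ge(h_p-k_w)\,m^d\Big(\frac m{C\rho}\Big)^{2p}.$$

Let $\mathcal F$ list the matrices $A_\varphi$ for both signs, all $j$, and all $(7\rho/m)^d$ shifts of the cell pattern by multiples of $m$. Each window is central for a fraction $7^{-d}$ of the shifts. Averaging (6.4) gives the right side of (6.3) multiplied by $4\delta^2/(9\cdot7^dh_p)$. Since $h_p\le(p+1)^d$ and $p\ge1$, this factor is absorbed by enlarging $C$. □

*Proof of the lower bound in Theorem 6.1.* Since $\bar k\le h_p-1$, Lemma 6.2 gives the second term of (6.1).

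For the first term, consider the product sine eigenvectors of $L_{ww}$ whose indices are all at most $p+1$. They span a space of dimension $(p+1)^d>k$, and their eigenvalues are at most $d\pi^2(p+1)^2m^{-2}$. For the input $A_0$, this space contains a nonzero vector orthogonal to $V_w$. Extending it by zero and using $\tau\le m^{-2}$, we get $K(A_0,P(A_0))\ge cm^2$. □

**Remark 6.1.** The list $\mathcal F$ does not depend on the setup. Hence (6.3) holds in expectation for a setup drawn at random independently of $A$, for instance one that uses random initial test vectors. The bound is also explicit in $p$. A guarantee $K_0$ on $\mathcal C$ forces $\bar k>h_p-1$ for every $1\le p<m$ with $(C\rho/m)^{2p}<1/(\tau K_0)$.

**Remark 6.2.** Each $A_\varphi$ has a small and effective coarse space. By (6.2) and the Poincaré inequality on a window, the block diagonal choice $V_w=\operatorname{span}\{\varphi_w\}$ gives $K\le Cm^2$. Identity (6.2) even splits $A_\varphi$ into positive semidefinite element matrices. The lower bound arises because the rows in the view do not reveal $\varphi_w$.

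### The upper bound

From here on, constants may depend on $d$ and $p$. Let $|x|$ denote the maximum norm, and put

$$Q_r=\{x\in\mathbb Z^d:\ |x|\le r\},\qquad|g|_r^2=r^{-d}\sum_{x\in Q_r}g(x)^2,\qquad r_0=4p.$$

A function on $Q_r$ is *harmonic* if $Lg=0$ on $Q_{r-1}$. We use the standard interior estimate for its forward differences (see, e.g., [12]): for $r\ge r_0$,

$$|\Delta^\alpha g(x)|\le Cr^{-|\alpha|}|g|_r,\qquad x\in Q_{r/2},\quad|\alpha|\le p.\tag{6.5}$$

**Lemma 6.3.** *There is a linear map $\Pi$ from functions on $Q_{r_0}$ into $H_{p-1}$ such that, for $g$ harmonic on $Q_r$ with $r\ge r_0$,*

$$|g-\Pi g|_s\le C(s/r)^p|g|_r\quad(1\le s\le r),\qquad|\Pi g|_s\le C(s/r)^p|g|_r\quad(s\ge r).$$

*Proof.* Let $Tg(x)=\sum_{|\alpha|<p}\Delta^\alpha g(0)\binom x\alpha$. Fix a linear projection $E$ of $\mathcal P_{p-1}$ onto $H_{p-1}$, and put $\Pi=ET$. Assume $|g|_r=1$.

The differences of $g-Tg$ of order less than $p$ vanish at the origin, and those of order $p$ are the differences of $g$. Summing (6.5) repeatedly along shortest lattice paths gives

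$$|g(x)-Tg(x)|\le C(|x|/r)^p\quad\text{on }Q_{r/2}.$$

Since $Lg=0$, it follows that $|LTg|\le Cr^{-p}$ on the fixed cube $Q_p$. The values on $Q_p$ determine a polynomial in $\mathcal P_{p-1}$, so the coefficients of $LTg$ are $O(r^{-p})$. On the finite-dimensional space $\mathcal P_{p-1}$, the map $I-E$ vanishes on the null space of $L$. Hence the coefficients of $Tg-\Pi g$ are $O(r^{-p})$ too.

Together with (6.5) at the origin, this yields

$$|g(x)-\Pi g(x)|\le C\Big(\frac{1+|x|}{r}\Big)^p\ \text{ on }Q_{r/2},\qquad|\Pi g(x)|\le C\Big(1+\frac{|x|}{r}\Big)^{p-1}\ \text{ on }\mathbb Z^d.$$

The first bound covers $s\le r/2$. The second covers $s\ge r$ and, with the triangle inequality, also $r/2<s\le r$. □

The next lemma shows that a weak potential, however rough, does not increase the number of conditions needed for decay of order $p$. It is a discrete, quantitative counterpart of the local expansions of Bers [4]. The proof uses the familiar device of harmonic replacement on dyadic cubes.

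**Lemma 6.4.** *There is $\varepsilon_0\in(0,1]$, depending only on $d$ and $p$, with the following property. Let $r\ge r_0$ and $r^2\max|a|\le\varepsilon_0$. If a function $u$ on $Q_r$ satisfies $Lu+au=0$ on $Q_{r-1}$ and $\Pi u=0$, then*

$$|u|_s\le C(s/r)^p|u|_r\qquad(1\le s\le r).$$

*Proof.* Let $r_j=2^jr_0$ for $0\le j\le J$, where $r_J\le r<2r_J$. Put

$$\beta=\max|a|,\qquad\Theta=\max_jr_j^{-p}|u|_{r_j}.$$

Let $u_j$ be the harmonic function on $Q_{r_j}$ that equals $u$ on $Q_{r_j}\setminus Q_{r_j-1}$. The smallest Dirichlet eigenvalue of $L$ on $Q_{r_j-1}$ is at least $cr_j^{-2}$, so

$$|u-u_j|_{r_j}\le C\beta r_j^2|u|_{r_j}\le C\beta r_j^{p+2}\Theta.$$

Set $g_j=u_j-u_{j+1}$ for $j<J$, and $g_J=u_J$. Each $g_j$ is harmonic on $Q_{r_j}$, and

$$|g_j|_{r_j}\le C\beta r_j^{p+2}\Theta\quad(j<J),\qquad|g_J|_{r_J}\le C|u|_r.$$

On $Q_{r_i}$ we have $u_i=\sum_{j\ge i}g_j$. The condition $\Pi u=0$ reads $\Pi(u-u_0)+\sum_j\Pi g_j=0$. Therefore, on $Q_{r_i}$,

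$$u=(u-u_i)+\sum_{j\ge i}(g_j-\Pi g_j)-\sum_{j<i}\Pi g_j-\Pi(u-u_0).$$

Lemma 6.3 bounds each term of the two sums, in the norm $|\cdot|_{r_i}$, by $C(r_i/r_j)^p|g_j|_{r_j}$. Since $\Pi$ is a fixed linear map into $\mathcal P_{p-1}$, the last term is bounded by $Cr_i^p|u-u_0|_{r_0}$. Dividing by $r_i^p$ and maximizing over $i$, we obtain

$$\Theta\le C\beta\Theta\sum_jr_j^2+Cr^{-p}|u|_r\le C\varepsilon_0\Theta+Cr^{-p}|u|_r.$$

For small $\varepsilon_0$ this gives $\Theta\le Cr^{-p}|u|_r$, which is the assertion for $s=r_i$. For any other $s\le r_J$, pass to the smallest $r_i\ge s$. For $s>r_J$ the assertion is immediate. □

*Proof of the upper bound in Theorem 6.1.* Fix a small $\varepsilon=\varepsilon(d,p)>0$ with $\varepsilon^2\le\varepsilon_0$. If $\varepsilon\rho<r_0m$, the bound $K\le(2d+1)/\tau$, valid for every $P$, is sufficient. Otherwise let $r=m\lfloor\varepsilon\rho/m\rfloor$, so that $r\ge r_0m$ and $\varepsilon\rho/2\le r\le\varepsilon\rho$.

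*The setup.* Fix a node $x_w$ in each window. Let $\mathcal S_w$ be the space of functions on $x_w+Q_r$ that satisfy $Au=0$ on $x_w+Q_{r-1}$, with the Euclidean inner product. With the origin placed at $x_w$, the condition $\Pi u=0$ defines a subspace of $\mathcal S_w$ of codimension at most $h_{p-1}\le k$. Let $V_w$ be the restriction to $w$ of its orthogonal complement in $\mathcal S_w$, and let $P$ be block diagonal. This setup is local, since $r\le\rho$.

Applying Lemma 6.4 with $s=m$ to the orthogonal projection of $u$ onto that subspace, we get

$$\operatorname{dist}_w(u)^2\le C(m/r)^{2p+d}\,\|u_{x_w+Q_r}\|^2\qquad(u\in\mathcal S_w).\tag{6.6}$$

*A local decomposition.* Partition the grid into boxes $Y$ that are unions of windows and have sides between $r$ and $2r$. Fix $Y$, and let $W$ consist of the nodes within distance $r$ of $Y$. Given $v$, let $z$ be supported in $W$ with $(Az)_W=(Av)_W$, and let $u=v-z$. Then

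$$(Au)_W=0,\qquad z^TAz=e_W^0(v).$$

Let $\varphi$ satisfy $(A\varphi)_W=0$ and $\varphi=1$ outside $W$. The maximum principle gives $\|L_{WW}^{-1}\|_\infty\le Cr^2$, hence $\|\varphi-1\|_\infty\le C\varepsilon^2\|\varphi\|_\infty$. For small $\varepsilon$ we conclude that $1/2\le\varphi\le3/2$.

Put $y=z/\varphi$. The last sum in (6.2) vanishes for this $y$. That identity and the Friedrichs inequality on $W$ give

$$y^TLy\le4e_W^0(v),\qquad\|y\|^2+\|z\|^2\le Cr^2e_W^0(v).\tag{6.7}$$

*The estimate.* On a window $w\subset Y$, let $\bar y_w$ be the mean of $y$ and write

$$v=(y-\bar y_w)\varphi+\bar y_w\varphi+u.$$

The Poincaré inequality on the windows gives

$$\sum_{w\subset Y}\big\|\big((y-\bar y_w)\varphi\big)_w\big\|^2\le Cm^2\,y^TLy.$$

Since $x_w+Q_r\subset W$, both $\varphi$ and $u$ restrict to members of $\mathcal S_w$. As $\varphi$ is bounded and $Y$ contains at most $(2r/m)^d$ windows, (6.6) gives

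$$\sum_{w\subset Y}\bar y_w^2\operatorname{dist}_w(\varphi)^2\le C(m/r)^{2p}\|y\|^2,\qquad\sum_{w\subset Y}\operatorname{dist}_w(u)^2\le C(m/r)^{2p}\big(\|v_W\|^2+\|z\|^2\big).$$

Because $p\ge1$, we have $(m/r)^{2p}r^2\le m^2$. Combining the three bounds with (6.7), we find

$$\sum_{w\subset Y}\operatorname{dist}_w(v)^2\le Cm^2e_W^0(v)+C(m/r)^{2p}\|v_W\|^2.$$

Each set $\overline W$ meets a number of the others that is bounded in terms of $d$, so (2.4) holds with $q\le C$. Summing over $Y$, and using $\|v\|^2\le\tau^{-1}v^TAv$ and $r\ge\varepsilon\rho/2$, we arrive at

$$\sum_w\operatorname{dist}_w(v)^2\le C\left(m^2+\frac1\tau\Big(\frac m\rho\Big)^{2p}\right)v^TAv.$$

Since $P$ is block diagonal, this is the upper bound in (6.1). □
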